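# The Modal Cube, Counted: How Many Truth Values Does Level Semantics Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leme, Olarte, Pimentel and Coniglio gave every logic of the modal cube a non-deterministic matrix with level valuations, using four, six or eight truth values. Working in their language {⊥, →, □}, we determine the least number of values with which such a semantics can define the local consequence relation of each logic. It is three for KT and S4; five for K5, KD5 and KB5; six for KDB; seven for KB; and four for the other eight logics. The lower bounds attach no meaning to the values. Their only assumption on the tables is that the values reserved for valid formulas have designated boxes. For the six logics with neither axiom 4 nor axiom 5, one additional value makes the hierarchy of levels stop after at most two steps. If the value of α must determine whether □α is designated, the hierarchy cannot stop without this additional value.

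**Keywords:** Modal logic · Non-deterministic matrices · Level valuations · Lower bounds

## 1 Introduction

Classical logic needs two truth values. By Dugundji's argument [6], no finite number suffices for a logic of the modal cube, as long as the connectives are interpreted by ordinary truth tables. Kearns [8] found a way around this obstacle. He allowed a table entry to contain several values, as in what are now called *Nmatrices* [1], and filtered the resulting valuations through infinitely many *levels*. Four values then suffice for KT, S4 and S5.

Coniglio, Fariñas del Cerro and Peron [4], and Omori and Skurt [12], extended the method to further systems, with up to eight values. Leme, Olarte, Pimentel and Coniglio [11] covered all fifteen logics of the cube. Their values record which of α, □α and ◇α hold.

Some of this information is known to be dispensable. Grätz [7] uses three values for KT and S4, and Lahav and Zohar [9] use four for K. Similar tables are easily adapted to KD, K4 and KD4. To our knowledge, however, the least possible numbers have not been determined across the cube. The difficulty is that a small matrix need not arise by merging familiar values. It may distinguish equivalent formulas, and it may validate the axioms only after some filtering.

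This paper shows how far the level semantics of [11] can be compressed.

**The exact number of values.** Let μ(Λ) be the least number of values in a level semantics for Λ in the language {⊥, →, □}, as made precise in Section 2. We obtain the following table.

| Λ | values in [11] | μ(Λ) |
|---|:-:|:-:|
| KT, S4 | 4 | **3** |
| KTB, S5 | 4 | **4** |
| KD, KD4, KD45 | 6 | **4** |
| K, K4, K45 | 8 | **4** |
| KD5, KB5 | 6 | **5** |
| K5 | 8 | **5** |
| KDB | 6 | **6** |
| KB | 8 | **7** |

*Table 1. Numbers of truth values.*

Thus the matrices of [11] have optimal size exactly for KTB, S5 and KDB. The least expected entries are K45 and KD45. Our matrix for KD45 differs from the usual one for S5 in a single entry, and the proof of axiom (k) in it relies on the filtering (Section 3).

**Lower bounds for arbitrary tables.** When there are too few values, we splice valuations taken from different Kripke models into a family that refutes a theorem. The members of this family keep one another from being removed at any level (Section 4).

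**Values against levels.** The infinite number of levels is one of the drawbacks noted in [11]. Throughout the cube, it can be removed at the cost of at most one value beyond μ(Λ). This cost is exact for matrices in which the value of α determines whether □α is designated (Section 5).

## 2 Preliminaries

Formulas are built from variables by ⊥, → and □. All other connectives are abbreviations, with ¬α = α→⊥ and ◇α = ¬□¬α. The letter Λ ranges over the fifteen normal logics obtained from

(k) □(α→β) → (□α→□β)

by adding some of

(d) □α→◇α,  (t) □α→α,  (b) α→□◇α,  (4) □α→□□α,  (5) ◇α→□◇α.

We identify Λ with its set of theorems. We write Γ ⊢ α if some finite conjunction of members of Γ provably implies α. We use strong Kripke completeness of these logics and preservation of truth by bounded morphisms [3].

For a subset S of a frame, □S is the set of points all of whose successors lie in S. A *dead end* is a point without successors. The *two-point cluster* is {x,y} with the universal relation. It is a frame for every Λ.

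**Definition 1 (Kearns matrix).** A *Kearns matrix* M consists of a finite set V of values, sets P ⊆ D ⊆ V of *persistent* and *designated* values, and non-empty table entries [⊥], [ι→κ], [□ι] ⊆ V for ι,κ ∈ V. We require [□ι] ⊆ D for ι ∈ P. If empty entries are allowed, as in [2], the matrix is *partial*.

A *valuation* is a map v from formulas to V such that

v(⊥) ∈ [⊥],  v(α→β) ∈ [v(α)→v(β)],  v(□α) ∈ [□v(α)].

**Definition 2 (Level valuations).** A formula is *valid* in a set of valuations if each of them designates it. Let L₀ be the set of all valuations, and put

Lₙ₊₁ = {v ∈ Lₙ : v(α) ∈ P for every α valid in Lₙ},  L = ⋂ₙ Lₙ.

The matrix M *characterizes* Λ if, for all Γ and α, we have Γ ⊢ α exactly when every v ∈ L that designates all of Γ designates α. The least size of a Kearns matrix characterizing Λ is μ(Λ).

The semantics of [11] has this form, with persistent values T and t₂. Its additional clause at level 0 forbids mixing the "stable" values f₂, t₂ with the others. This amounts to emptying [ι→κ] when exactly one argument is stable. Our lower bounds cover partial matrices, and our constructions have no empty entries.

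**Theorem 1 (Number of values).** *The numbers μ(Λ) are those of Table 1. They do not decrease if partial matrices are allowed.*

Call a valuation *faithful* at a point of a model on a Λ-frame if it designates exactly the formulas true there and maps Λ into P.

**Lemma 1 (Faithful valuations).**

1. *If a partial Kearns matrix characterizes Λ, every point of every model on a Λ-frame has a faithful valuation.*
2. *Conversely, suppose that all such points have faithful valuations, that designation is classical for ⊥ and → in every valuation, and that every axiom instance is valid at some level. Then M characterizes Λ.*

*Proof.* (1) The set Γ of formulas true at the point is consistent, so some v ∈ L designates Γ but not ⊥. Since α,¬α ⊢ ⊥, it designates nothing outside Γ. The sets Lₙ form a decreasing sequence of closed subsets of a product of copies of the finite space V. By compactness, each theorem, being valid in L, is valid in some Lₙ. Hence v maps it into P.

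(2) If all faithful valuations lie in Lₙ, then every formula valid in Lₙ is a theorem, so they lie in Lₙ₊₁. They therefore lie in L, and they refute every underivable consequence.

If α is valid in Lₙ, then □α is valid in Lₙ₊₁. By induction on derivations, each theorem is valid at some level. Classical designation now gives soundness for ⊢. ∎

## 3 Small Matrices for the Modal Cube

### 3.1 Recording Impossibility Only Where It Is Used

We borrow the names of the values from [11]. For eleven logics, take V as follows.

| Λ | V |
|---|---|
| KT, S4 | f, t, T |
| K, KD, K4, KD4 | f, f₃, t, T |
| KTB, S5 | F, f, t, T |
| K5, KD5 | F, f, f₃, t, T |
| KDB | F, f, f₃, t₃, t, T |

Put P = {T}. Let D, N and J be the intersections of V with {t₃,t,T}, {f₃,T} and {F,t₃}, respectively. Each table entry consists of all values permitted by the following conditions.

- A value in [⊥] is not in D. If (d) ∈ Λ, it is not in N either.
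- Let λ ∈ [ι→κ]. Then λ ∈ D iff ι ∉ D or κ ∈ D. If ι,λ ∈ N, then κ ∈ N. If ι ∈ J, then λ ∈ N.
- Let λ ∈ [□ι]. Then λ ∈ D iff ι ∈ N. If (4) ∈ Λ and ι ∈ N, then λ ∈ N. If (5) ∈ Λ and ι ∉ N, then λ ∈ J. If (b) ∈ Λ and ι ∉ D, then λ ∈ J.

No entry is empty. Indeed, f ∈ [⊥], and [□ι] contains one of F, f, t₃, T. The entry [ι→κ] contains T or f₃ if ι ∈ J, and t or f otherwise.

**Lemma 2.** *These matrices characterize their logics, and all axioms are valid in L₀.*

*Proof.* The formula □α is designated iff v(α) ∈ N. This gives (k) and, where required, (d), (t) and (4). If v(□¬α) ∈ J, then v(◇α) ∈ N. This gives (b) and (5).

At a point of a model, choose v(α) in D iff α is true, and in N iff □α is true. If this leaves two values, choose the one in J iff □¬α is true. Theorems receive T.

Only the table conditions for (5) and (b) need comment. In both cases □¬□α is true and the point has a successor. For (5) this is because □α is false, and for (b) it is because the logics concerned are serial. Thus □□α is false, and □α receives F or t₃. The latter occurs only for KDB. Lemma 1(2) applies. ∎

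### 3.2 One Value for Dead Ends

**Lemma 3.** *μ(KB) ≤ 7 and μ(KB5) ≤ 5.*

*Proof.* Start with the matrix for KDB or S5, respectively. Add an undesignated value f₂, put it in [⊥], and set

[□f₂] = [f₂→f₂] = [f₂→T] = {T},  [T→f₂] = {f₂}.

Every other implication entry with an argument f₂ is {t} or {f}, as classical designation requires.

If v(α) = f₂ and v(β) ∉ {f₂,T}, then the tautology α→(β→α) has value t. Hence a valuation in L₁ either belongs to the old matrix or takes only the values f₂ and T. In the second case it designates every box, and so satisfies (k), (b) and (5). The required axioms are therefore valid in L₁.

A symmetric frame is a disjoint union of a serial part and dead ends. On the serial part, use the old faithful valuations. At a dead end, give true formulas T and false formulas f₂. Apply Lemma 1(2). ∎

### 3.3 Letting the Levels Prove (k)

For K45 and KD45, we let the values describe α∧□α instead of □α. The idea comes from epistemic logic, where KD45 belief can be recovered from true belief (see [13]).

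Take V = {F,f,t,T}, D = {t,T} and P = {T}, with the following tables. The row gives the first argument.

| ι | ι→F | ι→f | ι→t | ι→T | □ι |
|---|---|---|---|---|---|
| F | T | T | T | T | F |
| f | t | t, T | t, T | T | F, T |
| t | f | f | t, T | T | F |
| T | F | f | t | T | T |

Put [⊥] = {F} for KD45 and [⊥] = {F,f} for K45. The first matrix is the S5 matrix of [11] with T added to [□f].

**Lemma 4.** *These matrices characterize KD45 and K45.*

*Proof.* At a point with a successor, assign T to α if α∧□α holds, and F if ¬α∧□¬α holds. Otherwise assign t or f according to the truth of α. This respects the implication table. By (4) and (5), every box receives T or F, so the box table is respected too. At a dead end, assign T to true formulas and f to false ones. These valuations are faithful.

Axioms (4) and (5) are valid in L₀ by inspection. For KD45, so is ¬□⊥, which may replace (d). It remains to validate

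θ = □(α→β) → (□α→□β).

First, α→((α→β)→θ) is valid in L₀. Indeed, if α, α→β and their boxes are designated, then α and α→β have value T. So do β and □β.

Now let v ∈ L₁ refute θ. Then

v(□α) = v(□(α→β)) = T,  v(□β) = v(θ) = F.

The set H = v⁻¹(T) contains every formula valid in L₀ and is closed under modus ponens. Since ⊥→θ ∈ H, we have v(⊥) = F. Consequently ¬φ ∈ H iff v(φ) = F, and in particular ¬θ ∈ H.

If α were designated, it would have value T. Then H would contain ¬(α→β), forcing v(□(α→β)) = F. Hence α→θ is valid in L₁.

Finally, if v ∈ L₂ refutes θ, then H contains both α→θ and ¬θ. Thus v(α) = F and v(□α) = F, a contradiction. So θ is valid in L₂, and Lemma 1(2) applies. ∎

## 4 Lower Bounds

Fix a partial Kearns matrix characterizing Λ.

**Notation.** Write ι ⇝ κ, read "ι leads to κ", if κ ∈ [□ι]. A value leads to a set if it leads to one of its members. Put

U = V∖D,  C = {ι ∈ D : ι leads to U}.

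The sets U, C and P are disjoint. By Lemma 1(1), applied to the two-point cluster, they are non-empty. Thus |V| ≥ 3.

Let ∘ be an isolated reflexive point and • an isolated dead end. Put Δ = ∅ if (d) ∈ Λ, and Δ = {•} otherwise. Let E = {∘} ∪ Δ.

### 4.1 From Colourings to Level Valuations

**Definition 3 (Colouring).** A *colouring* of a set W at w ∈ W assigns a non-empty set c(S) ⊆ V to each S ⊆ W, so that:

- (C1) c(S) ⊆ D if w ∈ S, c(S) ⊆ U otherwise, and c(W) ⊆ P;
- (C2) c(∅) meets [⊥];
- (C3) if ι ∈ c(S) and κ ∈ c(S′), then [ι→κ] meets c((W∖S) ∪ S′).

When W is a frame, the colouring is *modal* if also

- (C4) every value in c(S) leads to c(□S).

A surjection h from W onto another set *collapses* c to the colouring S ↦ c(h⁻¹S) at h(w). A bounded morphism collapses modal colourings to modal colourings.

A *run* of c consists of a valuation v and sets ⟦φ⟧ ⊆ W such that ⟦·⟧ is classical on ⊥ and →, and v(φ) ∈ c(⟦φ⟧) for all φ. We say that φ *holds* at the points of ⟦φ⟧. Runs can be built by recursion on formulas. Conditions (C2) and (C3) take care of ⊥ and →, so only variables and boxes require a choice.

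**Lemma 5 (Survival).** *Let W₀ ⊆ W. For each w ∈ W₀, take a run of a colouring of W at w. Suppose that the sets ⟦φ⟧ ∩ W₀ are the same in all these runs, and that in each run all theorems hold outside W₀. Then all theorems hold on W₀.*

*Proof.* Suppose that the valuations of all the runs lie in Lₙ, and let φ be valid in Lₙ. It holds on W₀ by (C1). It is valid in L, hence a theorem, so it also holds outside W₀. Thus ⟦φ⟧ = W in every run, and φ receives persistent values. By induction, all the valuations lie in L, and so they designate all theorems. ∎

The next two lemmas describe configurations that the tables must avoid.

**Lemma 6 (One wrong box).** *Let W be a Λ-frame in which no point outside W₀ sees a point of W₀. For each w ∈ W₀, let c_w be a modal colouring at w. Suppose that S′ ≠ □S, but that these sets agree outside W₀. Then, for some w ∈ W₀, no value in c_w(S) leads to c_w(S′).*

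*If • ∈ W∖W₀, the same holds with c_w(S) ∪ c_w(S∖{•}) in place of c_w(S).*

*Proof.* Otherwise, build a run at each w with ⟦p⟧ = ⟦q⟧ = S and ⟦□p⟧ = S′. For every other box, put ⟦□φ⟧ = □⟦φ⟧ and use (C4). Outside W₀ this is Kripke evaluation on a generated subframe, so Lemma 5 applies. But the theorem □(p↔q) → (□p↔□q) fails in W₀.

For the last assertion, removing • from ⟦p⟧ and ⟦q⟧ in some of the runs changes nothing at any other point. ∎

**Lemma 7 (A one-way edge).** *Let W = {x,y} ∪ A, where A = ∅ or A = Δ, and let c be a colouring at x. Suppose that every value in c(S) leads to c(A) when y ∉ S, and to c(W∖{x}) ∪ c(W) when y ∈ S. Then (b) ∉ Λ. If, in addition, some value in c({y}) leads to c(W∖{x}), then (5) ∉ Λ.*

*Proof.* Build a run with ⟦p⟧ = {y}, using the stated transitions for boxes. The point y is evaluated as an isolated reflexive point, and •, if present, as a dead end. By Lemma 5, all theorems hold at x.

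Since y ∈ ⟦□p⟧, we have ⟦□¬□p⟧ = A. So ¬p→□¬□p fails at x. Under the additional hypothesis we can arrange x ∉ ⟦□p⟧, and then ¬□p→□¬□p fails there too. ∎

### 4.2 Excluding Three and Four Values

**Lemma 8.** *Make q true only at y in the two-point cluster, and let v be faithful at x. If Λ contains (b) or (5), then v takes at least two undesignated values.*

*Proof.* Let c(∅), c({y}), c({x}) and c({x,y}) consist of the v-values of the formulas Λ-equivalent to ⊥, q, ¬q and ⊤, respectively. This is a colouring at x. Formulas of the first three kinds have false boxes, and the box of a theorem is a theorem. If v takes just one undesignated value, then all hypotheses of Lemma 7 hold, with A = ∅. ∎

**Lemma 9.** *If |V| = 3, then Λ is KT or S4.*

*Proof.* Write U = {f}, C = {t} and P = {T}. By Lemma 8, Λ contains neither (b) nor (5). Hence the reflexive chain in which x sees y is a Λ-frame. The colouring from the preceding proof is modal on this chain.

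Apply Lemma 6 with W₀ = {x}, first to (S,S′) = (∅,{x}) and then to ({y},{x,y}). It shows that f leads to neither t nor T. By Lemma 1(1), a false formula never has a true box, so (t) ∈ Λ. ∎

**Lemma 10.** *If Λ is K5 or KD5, then |V| ≥ 5.*

*Proof.* Otherwise Lemma 8 gives |U| = 2, C = {t} and P = {T}.

Let W consist of a cluster {y,z}, a point x seeing only y, a point x′ seeing only z, and E. Make q true only at y. The points y, z, x, x′, ∘ and • are defined by

q,  ¬q∧◇q∧◇¬q,  ◇q∧□q,  ¬◇q∧◇◇q,  ◇⊤∧¬◇◇q,  □⊥.

So every subset of W is defined by a formula φ(q).

Put α = q∧◇q∧◇¬q. Every model on a Λ-frame has a bounded morphism into W under which the preimage of y is the truth set of α. To see this, recall that the successors of a point in a Euclidean frame lie in one final cluster. Send dead ends to •, and send a point to ∘ if q is constant on that cluster. Send any other point to x if it sees only q-points, and to x′ if it sees only ¬q-points. Send the remaining points to y or z according as q is true or false.

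It follows that φ(α) is a theorem whenever φ(q) is true throughout W. Also, α and q agree on W. Therefore, for v faithful at x,

c(S) = {v(φ(α)) : φ(q) defines S in W}

is a modal colouring at x.

We have □{y} = {x} ∪ Δ. By Lemma 6 with W₀ = {x}, no value in c({y}) leads to c(Δ). Every value in c(∅) ∪ c(Δ) does. We can thus write U = {a,b}, where

c({y}) = {a},  c(∅) = c(Δ) = {b},  b ⇝ b,

and a does not lead to b. Moreover, c({x}) = c(W∖{y}) = {t}, and t ⇝ b because □{x} = Δ.

Collapse W∖{y} to one point. If a ⇝ a, the resulting colouring contradicts Lemma 7, with A = ∅. Hence a leads to no undesignated value. In the two-point cluster every false formula has a false box, so a faithful valuation must give all false formulas the value b. This contradicts Lemma 8. ∎

### 4.3 The Symmetric Logics

For the rest of this section, Λ is KB, KDB or KB5. A formula true throughout a finite model need not be a theorem, and so need not receive a persistent value. The next lemma, proved in the Appendix, shows that adjoining E is enough to overcome this problem.

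**Lemma 11 (Localization).** *If G is a finite serial Λ-frame and w ∈ G, then the disjoint union G ∪ E has a modal colouring at w.*

Apply this lemma to the direct product of all pointed serial Λ-frames with at most four points, one of each isomorphism type. By seriality, the projections are bounded morphisms. Collapsing along them gives a modal colouring c_w of G ∪ E for every such pair (G,w). From now on G denotes one of these small frames, and we omit w when it is clear.

The sets c(A), for A ⊆ E, and c(G ∪ E) do not depend on (G,w). Put

Z = c(E),  Z′ = c(Δ),  Z″ = c(∅),  O = c(G ∪ E),

and let U₀ be the set of undesignated values that do not lead to O. Every value in Z leads to Z, and every value in Z′ ∪ Z″ leads to Z′. Furthermore,

Z ∪ Z′ ∪ Z″ ⊆ U₀.  (1)

For Z, this is Lemma 6 with W₀ = G a reflexive point and S′ the whole frame. For Z′ and Z″, first collapse that point and ∘ to a single point, and argue in the same way.

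For X ⊆ G, we compute □X in G and write

X⁺ = X ∪ E,  I_w(X) = c_w(X⁺) ∪ c_w(X ∪ {∘}).

Every value in I_w(X) leads to c_w((□X)⁺). On the other hand, Lemma 6 gives:

*If Y ⊆ G and Y ≠ □X, then for some w ∈ G no value in I_w(X) leads to c_w(Y⁺).*  (2)

Call X *dense at w* if w ∉ X and every point of G sees a point of X. A *critical value* of such an X is a value in I_w(X) ∩ U₀ that does not lead to c_w(X⁺).

**Lemma 12 (Critical values).** *Every dense set X has a critical value. If [⊥] meets Z ∪ Z′, it has one in c(X⁺).*

*Proof.* Collapse G∖X to x and X ∪ {∘} to y, keeping Δ. By density, the preimages of sets omitting y have box Δ. The preimages of sets containing both x and y have box G ∪ E. Since (b) ∈ Λ, the hypothesis of Lemma 7 must fail at a set containing y but not x. This gives a critical value.

Suppose now that [⊥] meets c(A), where A = E or A = Δ. Assign to ∅, {x}, {y} and {x,y} the sets

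c(A),  c((G∖X) ∪ A),  c(X⁺),  O.

This is a colouring of {x,y}. Values in the first two sets lead to c(A), and values in O lead to O. Lemma 7 now gives a critical value in c(X⁺). ∎

**Lemma 13.** *We have |U₀| ≥ 2. If Λ is KB or KB5, then also |U∖U₀| + |P| ≥ 2.*

*Proof.* Suppose U₀ = {b}. By (1), Z = Z″ = {b}, so b ∈ [⊥] and b ⇝ b. This contradicts the second part of Lemma 12, applied to {y} in the two-point cluster.

A valuation faithful at a dead end gives ◇⊤ a value in U and the theorem □◇⊤ a value in P. If |P| = 1, then P = O, so the former value is not in U₀. ∎

Since C is non-empty, KB5 needs five values. The other two logics require more work.

**Lemma 14.** *If Λ is KB or KDB, then |C| ≥ 2.*

*Proof.* Suppose C = {t}. Call X ⊆ G *contingent at w* if w ∈ X∖□X. In that case c_w(X ∪ A) = {t} for all A ⊆ E. Taking X = {x} in the two-point cluster shows that t leads to c(□A) for every A ⊆ E.

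Let B = {x,y,z} be the frame in which x and y see exactly y and z, while z sees every point. It is not symmetric. Its box sends B to B, sends {y,z} to {x,y}, and sends every other set to ∅.

For each w ∈ B we choose a serial symmetric frame G and a surjection h: G → B fixing w. We collapse c_w along h, keeping E. The result is a modal colouring of B ∪ E provided that each X ⊆ B satisfies one of the following:

- (i) h⁻¹(□X) = □(h⁻¹X);
- (ii) □X = ∅, and h⁻¹X is contingent at w;
- (iii) both h⁻¹(□X) and □(h⁻¹X) are contingent at w.

For w = x, obtain G by adding the edge from y to x, and let h be the identity. The set {y,z} has box {x} in G and satisfies (iii). All other sets satisfy (i).

For w = z, let z see every point and let x and y see only z. Again h is the identity. The sets {z} and {x,z} satisfy (ii), and all others satisfy (i).

For w = y, take the reflexive symmetric path y–z–x–y′. Let h send y′ to y and fix the other points. The sets {y} and {x,y} satisfy (ii). The set {y,z} satisfies (iii), since its preimage has box {y}. All others satisfy (i).

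Every Kripke model on B ∪ E now yields runs at all three points of B. By Lemma 5, Λ is valid on B, a contradiction. ∎

**Lemma 15.** *If Λ is KB or KDB, then |U₀| + |C| ≥ 5 or |U∖U₀| + |P| ≥ 3.*

*Proof.* Suppose not. By Lemmas 13 and 14, |U₀| = |C| = 2. There is at most one value in U∖U₀, and if there is one, then |P| = 1.

*Step 1: every value in U₀ leads to Z.* This is clear if Z = U₀. Otherwise write Z = {b} and U₀ = {a,b}, so that b ⇝ b.

If [⊥] meets Z ∪ Z′, then the set X = {y} in the two-point cluster has a critical value in c_x(X⁺). It cannot be b, so it is a. Since □X = ∅, it leads to Z.

If [⊥] misses Z ∪ Z′, then (C2) and (1) give a ∈ [⊥] ∩ Z″ and Z′ = {b}. Again a leads to Z.

*Step 2: one value in C does not lead to Z.* Remove the loop at x from the two-point cluster, and let X₀ = {y}. This set is dense at x, and □X₀ = {x}. By Step 1, its critical value leads to Z = c(∅⁺). Hence (2), with Y = ∅, shows that no value in I_y(X₀) leads to Z. These values lie in C.

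Thus at most one value in C leads to Z. The values in c_x({x}⁺) do so, and hence there is exactly one. Call it t. Then, in every frame G,

c_w(Y⁺) = {t} whenever w ∈ Y and □Y = ∅.  (3)

In particular, every value in I_x(X₀) leads to t.

*Step 3: there are dense sets X₁ and X₂, possibly in different pointed frames, with I(X₁) ∩ I(X₂) = ∅.* Suppose that there are none.

Take the reflexive symmetric star with centre z and leaves 1, 2, 3. For a proper subset Q of the leaves, put S_Q = Q ∪ {z}. Then □S_Q = Q and □Q = ∅. The three sets I_z(S_Q), for Q = ∅, {1}, {1,2}, lie in C. Two of them therefore meet, say those for Q ⊊ R.

We show that at every point w, some value in I_w(S_Q) leads to c_w(R⁺).

- At z, use a common value of I_z(S_Q) and I_z(S_R).
- At a leaf in Q, we have c_w(Q⁺) = c_w(R⁺) = {t} by (3).
- At a leaf in R∖Q, the set S_Q is dense. So I_w(S_Q) shares a value with I_x(X₀). This value leads to t, and c_w(R⁺) = {t}.
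- At a leaf outside R, both S_Q and S_R are dense. Use a common value of I_w(S_Q) and I_w(S_R).

This contradicts (2).

*Step 4: the contradiction.* Let a and b be critical values of X₁ and X₂, so that U₀ = {a,b}. As there is at most one other undesignated value, we may assume I(X₁) = {a}. Then c(X₁⁺) = {a}, and a does not lead to itself. By Step 1, a ⇝ b and b ∈ Z.

Suppose first that b does not lead to itself. Step 1 gives b ⇝ a and Z = {a,b}, so [⊥] meets Z. In the two-point cluster, take X = ∅ and Y = {x}, and note that Z ⊆ I_w(X) at both points.

- At x, the critical value of X₀ belongs to Z and leads to t, and c_x(Y⁺) = {t}.
- At y, the set Y is dense, so c_y(Y⁺) contains a or b by Lemma 12. Each of these is reached from Z.

This contradicts (2).

Suppose finally that b ⇝ b. Then c(X₂⁺) contains neither a nor b. Hence c(X₂⁺) = {u} for some u ∉ U₀, and P = O = {T} for some T with u ⇝ T. By Lemma 12, [⊥] misses Z ∪ Z′. It follows that a ∈ [⊥] ∩ Z″ and Z = Z′ = {b}.

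Let Y be the complement of X₂ in its frame G. The values in c(Y) and c(Y⁺) are designated and lead to b, so both sets equal {t}. Assign to ∅, {x}, {y} and {x,y} the sets

{a,b},  {t},  {u},  {T}.

This assignment satisfies (C1) and (C2). To check (C3), use the two families

∅, Y, X₂⁺, G ∪ E  and  E, Y⁺, X₂⁺, G ∪ E.

Between them they cover every pair of arguments except (a,b) and (b,a). For those pairs, T ∈ [a→b] because ∅ ⊆ E, and T ∈ [b→a] because E ⊆ X₁⁺.

In this colouring a, b and t lead to b, while u and T lead to T. Lemma 7 gives (b) ∉ Λ, a contradiction. ∎

*Proof of Theorem 1.* The upper bounds are Lemmas 2–4. Three values are always needed. Lemma 9 gives four except for KT and S4. Lemmas 10 and 13 give five for K5, KD5 and KB5. By Lemmas 13–15,

|U| + |C| + |P| ≥ 6 for KDB,  |U| + |C| + |P| ≥ 7 for KB.  (4)

All these lower bounds were proved for partial matrices. ∎

## 5 Trading Values for Levels

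The *height* of a matrix is the least n with Lₙ = L, and is infinite if there is none. A matrix is *sharp* if each entry [□ι] lies within D or within U. The matrices of [11] are sharp, as are those of Sections 3.1 and 3.2.

Part (1) below is the standard device of confining necessitation to axioms, and is included to complete the picture. For particular matrices for K and KT, Lahav and Zohar [9] relate the levels to the form of sequent derivations. Part (3) concerns every sharp matrix of minimum size.

**Theorem 2 (Number of levels).**

1. *If Λ contains (4) or (5), the matrix of Section 3 has finite height.*
2. *Each of K, KD, KT, KB, KDB and KTB is characterized by a sharp matrix with μ(Λ)+1 values and height at most 2. Except for KB, the height is at most 1.*
3. *Every sharp partial matrix with μ(Λ) values that characterizes one of these six logics has infinite height.*

*Proof.* Only theorems are valid at any level. Hence Lₙ = L as soon as every valuation in Lₙ maps Λ into P.

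(1) All axiom instances, including tautologies, are valid in L₂. (For KD45 we again use ¬□⊥ in place of (d).) Fix a derivation of □□p→□□□p. Its substitution instances all use the same number of necessitations. So some single level validates all instances of this formula, together with □ᵏθ for every axiom instance θ and k ≤ 2. That level then validates □ᵏθ for all k. Every theorem follows from these formulas by modus ponens alone, so the hierarchy stops at the next level.

(2) Add a designated copy T* of T to the matrix of Section 3, and put P = {T*}. As an argument, T* behaves like T, and it is added to every entry containing T. There are two exceptions:

[□T*] = {T*},  and  T* ∉ [T*→ι] for ι ≠ T*.

The old faithful valuations become faithful for the new matrix when the value of each theorem is changed to T*. Identifying T* with T turns new valuations into old ones. Thus the axioms are valid in L₀, or, for KB, in L₁ by the argument of Lemma 3. Lemma 1(2) applies.

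At the next level all axioms receive T*. By the two exceptions, the formulas with value T* are closed under necessitation and modus ponens. They therefore include Λ.

(3) We first note that V = U ∪ C ∪ P. For KT this is immediate. We have |U| ≥ 2 for K and KD by sharpness and Lemma 1(1), and for KTB by Lemma 8. For KB and KDB, use the inequalities (4). By sharpness, a faithful valuation therefore gives φ a persistent value whenever φ∧□φ is true.

Fix n. Take the reflexive symmetric path 0–1–⋯–n, with three reflexive leaves attached to n. Make p true at the first two leaves and q at the first. Let no variable be true anywhere else.

At each j ≤ n there is a faithful valuation v_j with v_j(p) = v_j(q). To find it, we use a pigeonhole argument in the style of [6]. Take the same frame with |V|+2 leaves, and make p_i true exactly at the first i leaves, for 1 ≤ i ≤ |V|+1. A faithful valuation at j gives the same value to some p_i and p_k with i < k. Compose it with the substitution of p_i for q, p_k for p, and ⊥ for the other variables. Merging the leaves into three groups is a bounded morphism, so the result is faithful at j in the original model.

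Let φ′ result from φ by replacing each occurrence of p→p with p→q. Then u_j(φ) = v_j(φ′) defines a valuation. We claim that u_j ∈ L_m whenever j+m ≤ n, and argue by induction on m. The case m = 0 is clear. Suppose j+m+1 ≤ n and φ is valid in L_m. By the induction hypothesis, φ′ is true at 0,…,j+1. Hence φ′∧□φ′ is true at j, and u_j(φ) ∈ P. This proves the claim.

So u₀ ∈ Lₙ. But u₀ refutes the theorem □ⁿ⁺¹(p→p), because p→q fails at the second leaf. Therefore Lₙ ≠ L. ∎

## 6 Concluding Remarks

We have determined the least number of values in a level semantics for each logic of the modal cube, in the language {⊥, →, □}. Seven values suffice throughout, and KB needs all seven. With at most eight, the largest number used in [11], every logic of the cube has a semantics with finitely many levels.

The lower bounds concern the filter of Definition 2. They do not apply to matrices with axiom-specific restrictions on valuations [5], or to the support conditions used in the decision procedures of [10,11]. We have not determined the least number of values for those procedures. We also leave open whether sharpness can be dropped from Theorem 2(3). The matrices for K45 and KD45 show that non-sharp tables deserve attention.

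## Appendix: Proof of Lemma 11

We describe G by a formula in the style of Jankov and Fine (see [3]). Take a variable q_z for each z ∈ G. For X ⊆ G, let ψ_X be the disjunction of the q_z with z ∈ X. Let δ say that exactly one q_z holds and that □ψ_X ↔ ψ_{□X} for every X ⊆ G. Put

χₙ = δ ∧ □δ ∧ ⋯ ∧ □ⁿδ.

Interpret q_z as {z} in G, and let v be faithful at w. Every χₙ is true at w.

Let S ⊆ G ∪ E and X = S ∩ G. Put ε = 1 if ∘ ∈ S, and ε = 0 otherwise. For m ≤ n, call φ an *(m,n)-name of S* if the following hold at every point of every model on a serial Λ-frame:

- (N1) φ has the truth value of ψ_X or the truth value ε;
- (N2) if χₙ holds, φ has the truth value of ψ_X;
- (N3) if χₘ fails, φ has the truth value ε.

If • ∈ E, we also require that at every dead end φ is true iff • ∈ S.

A definition by cases on □⊥ and χₘ gives an (m,m)-name for every m. Let c(S) consist of the values that v gives to (m,n)-names of S for arbitrarily large m. Since V is finite, c(S) is non-empty.

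**(C1) and (C2).** A name of S is true at w iff w ∈ S. A name of G ∪ E is true throughout all serial models and at all dead ends, so it is a theorem. The formula ⊥ is an (m,n)-name of ∅ for all m ≤ n.

**(C4).** Let φ be an (m,n)-name of S, with m ≥ 1. We check that □φ is an (m−1,n+1)-name of □S.

Where χₙ₊₁ holds, all successors satisfy χₙ, so □φ agrees with ψ_{□X}. Where χₘ₋₁ fails, symmetry shows that no successor satisfies χₘ. By seriality, □φ then has truth value ε.

It remains to check (N1) where δ holds. If ε = 0, then φ implies ψ_X throughout the model, so □φ implies ψ_{□X} at such a point. If ε = 1, both implications are reversed. The condition on dead ends is immediate.

Each ι ∈ c(S) is the value of names φ with arbitrarily large m. Some value of □φ recurs for arbitrarily large m among these names. Hence ι leads to c(□S).

**(C3).** Let ι ∈ c(S) and κ ∈ c(S′). Choose an (m,n)-name φ of S with value ι, and an (m′,n′)-name φ′ of S′ with value κ. Write ψ, ε and ψ′, ε′ for their associated formulas and truth values. If ε = ε′ = 0, choose the names with m ≥ n′. If ε = ε′ = 1, choose them with m′ ≥ n.

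We claim that φ→φ′ is a (min(m,m′), max(n,n′))-name of ((G ∪ E)∖S) ∪ S′. Conditions (N2) and (N3), and the condition on dead ends, are immediate. For (N1) we may assume δ, and must compare φ→φ′ with ψ→ψ′ and ε→ε′.

- If ε = 1 and ε′ = 0, then φ→φ′ implies ψ→ψ′.
- If ε = 0 and ε′ = 1, then ψ→ψ′ implies φ→φ′.
- If ε = ε′ = 0 and φ→φ′ is false, then φ is true, so ψ and χₘ hold. As m ≥ n′, the formula ψ′ agrees with φ′. Thus ψ→ψ′ is false.
- If ε = ε′ = 1 and φ→φ′ is false, then φ′ is false, so ψ′ is false and χ_{m′} holds. As m′ ≥ n, the formula ψ agrees with φ. Again ψ→ψ′ is false.

This proves the claim. Both m and m′ can be taken arbitrarily large, so finiteness of V gives a value in [ι→κ] ∩ c(((G ∪ E)∖S) ∪ S′). ∎
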